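\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\Ws}{\cW^{\star}}
\newcommand{\Nh}{\hat{\cN}}
\newcommand{\pe}{_{\text{pe}}}
\newcommand{\T}{^{\intercal}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\psih}{\hat{\psi}}
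\newcommand{\closer}[1]{\leavevmode\unskip\penalty9999
  \hbox{}\nobreak\hfill\quad\hbox{$#1$}}
\newcommand{\dqed}{\closer{\diamond}}
\newcommand{\rqed}{\closer{\triangleright}}
\newcommand{\tqed}{\closer{\triangleleft}}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On Learning the PE Subspace in Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the subspace in which a bounded regressor $w(t) \in \RR^q$ is persistently exciting (PE) can be learned by observing the regressor. For regular regressors exactly one integer is missing. If the degree of PE is known, a finite-dimensional estimator converges with no knowledge of the excitation level. If it is not, $q+1$ parallel estimators are necessary and sufficient to guarantee that one of them converges. Without regularity, and for a known degree less than $q$, the best worst-case asymptotic probability of locating the PE subspace to a given accuracy equals that of a blind guess in $\RR^{q-1}$. We also find the exact number of estimators needed to learn the non-PE set when it is known to lie in a given family. It follows that, on a class of regressors defined by such a family and closed under linear maps, finitely many estimators suffice if and only if every regressor in the class is regular. The results are applied to adaptive load balancing.
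\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} measurement $d(t) = w\T(t) \psi$ keeps supplying information about a parameter $\psi \in \RR^q$ only along the directions that the regressor $w(t) \in \RR^q$ keeps exciting. Several recent adaptive laws learn along those directions and forget, or optimize a cost, along the others. Such a law must first find out which directions are which. Throughout, regressors are measurable and bounded on $[0,\infty)$.

\begin{definition}[\cite{REG}] \label{def:PE}
    A scalar signal $y$ is {\em persistently exciting} (PE) if for some $\beta,\, T > 0$ we have $\frac{1}{T} \int_t^{t+T} y^2 \,d\tau \geq \beta$ at every $t \geq 0$. The {\em non-PE set} of a regressor $w(t) \in \RR^q$ is
    \begin{align*}
        \Ws := \{\, \al \in \RR^q ~:~ \al\T w \text{ is not PE} \,\} \,.
    \end{align*}
    Its {\em PE subspace} is $\cW := (\Ws)^{\perp}$ and its {\em degree of PE} is $q\pe := \dim(\cW)$. It is {\em regular} if $\Ws$ is a subspace.
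    \rqed
\end{definition}

It is enough to check the PE inequality for all large $t$, since one may then lengthen $T$ and lower $\beta$.

Excitation in a subspace goes back to \cite{NARENDRA87}. Regularity is due to Mejia Uzeda and Broucke \cite{REG}, who proved that a regular regressor splits into a PE part in $\cW$ and a non-PE remainder. They also singled out the following sufficient condition for regularity.

\begin{assumption}[{\cite[Assumption~1]{REG}}] \label{as:vanish}
    The regressor $w$ is bounded and uniformly piecewise continuous, and $\al\T w \to 0$ for every $\al \in \Ws$.
    \rqed
\end{assumption}

All we use about the continuity requirement is that uniformly continuous signals meet it.

The online estimators of $\cW$ that we know of rely on more than regularity. The estimator behind the $\mu$-modification \cite{MU} applies principal component analysis to a regressor having an autocovariance matrix. Its most recent version \cite[Section~VI]{ALB} works under Assumption~\ref{as:vanish} and discards singular values below a threshold, which must be smaller than a bound set by the excitation level. The redundancy detector of \cite{GHADIEH} has a similar threshold. The estimator of \cite{CAO} needs none, but it requires the regressor to have no component at all outside $\cW$. This raises a question that, to our knowledge, has not been posed: {\em how much of the PE subspace can be learned from the regressor alone, and is regularity what makes learning possible?} We answer it exactly, with lower bounds that cover all causal estimators, including randomized ones.

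The paper makes four contributions.
Section~\ref{sec:est} gives a finite-dimensional estimator that converges to $\cW$ for every regular regressor of known degree. It needs no excitation level, no autocovariance, and no decay of the non-PE part.
Section~\ref{sec:limits} computes the best worst-case probability of locating $\cW$. For regular regressors of unknown degree it is $1/(q+1)$, even under Assumption~\ref{as:vanish}. For bounded regressors of known degree less than $q$, it is optimal to find one non-PE direction and to guess the rest at random.
Section~\ref{sec:nec} determines how many estimators are needed to learn $\Ws$ within any given family of non-PE sets, and derives from this a characterization of regularity.
Section~\ref{sec:alb} shows that adaptive load balancing \cite{REG,ALB}, with a smooth, strictly convex, radially unbounded cost, is solvable for regular regressors of known degree, and that no single law solves it for all regressors satisfying Assumption~\ref{as:vanish}.

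Several ideas come from outside control. Our notion of learning is modelled on identification in the limit \cite{GOLD}, and Lemma~\ref{lem:lock} adapts the locking sequences of \cite{BLUM}. The correspondence between $N$ learners and success probability $1/N$ is known for recursive functions \cite{PITT}, and \cite{CHARIKAR} characterizes list identification of languages by a decomposition into identifiable classes. The closest analogue of Theorem~\ref{thm:regular} is due to Ziegler \cite{ZIEGLER}: the rank is the least advice with which a homogeneous linear equation can be solved continuously. There the data approximate a fixed matrix with known error and the answer is irrevocable. Here the estimate may be revised forever, and the Gram matrices of $w$ need not converge.

\section{Estimating the PE Subspace}
\label{sec:est}

\subsection{Cones and Estimators}

By a {\em cone} we mean a non-empty closed subset of $\RR^q$ that is invariant under multiplication by real scalars. For cones $\cK,\, \cL$ define the excess and the gap
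\begin{align*}
    \ex(\cK, \cL) &:= \max \{\, \dist(\al, \cL) ~:~ \al \in \cK,\ \| \al \| \leq 1 \,\} \\
    \gap(\cK, \cL) &:= \max \{\, \ex(\cK, \cL),\, \ex(\cL, \cK) \,\} \,.
\end{align*}
The gap is the Hausdorff distance between the parts of $\cK$ and $\cL$ in the unit ball, and it makes the set of cones a compact metric space. Let $\Pi_{\cV}$ denote the orthogonal projection on a subspace $\cV$. For subspaces we have $\gap(\cV, \cS) = \| \Pi_{\cV} - \Pi_{\cS} \|$. This number is $1$ if the dimensions differ and is $\ex(\cV, \cS)$ if they agree \cite{KATO}.

Let $F(w)$ be a quantity to be learned, with values in a metric space $Y$ whose open balls are denoted $\cB_{\eps}(y)$. For $F = \cW$ we take $Y$ to be the subspaces of $\RR^q$, and for $F = \Ws$ we take the cones.

\begin{definition}
    An {\em estimator} assigns to each regressor $w$ and time $t$ a Borel probability measure $\mu_t^w$ on $Y$ that depends only on the restriction of $w$ to $[0,t]$. It has {\em confidence $p$ at accuracy $\eps$} on a class $\sC$ of regressors if
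    \begin{align*}
        \liminf_{t \to \infty} \mu_t^w \big( \cB_{\eps}(F(w)) \big) \geq p
    \end{align*}
    for all $w \in \sC$. It has {\em confidence $p$} if this holds for all $\eps > 0$.
    \rqed
\end{definition}

The measure $\mu_t^w$ is the law of a possibly randomized estimate, and it is a point mass for a deterministic one. No limit is placed on memory, continuity, or computation. An algorithm that converges to $F(w)$ with probability at least $p$ has confidence $p$ by Fatou's lemma.

\begin{definition}
    A {\em bank of size $N$} for $F$ on $\sC$ is a list of $N$ deterministic estimators such that, for each $w \in \sC$, at least one of them converges to $F(w)$.
    \rqed
\end{definition}

Selecting a member of a bank uniformly at random gives confidence $1/N$. Hence an upper bound on confidence is also a lower bound on the size of a bank.

\subsection{Quiet Directions}

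Dominant directions need not reveal the PE subspace of a regular regressor, even if the degree is known. Let $\gamma(t) = 0$ on the intervals $[4^n, 4^n + n]$, $n \geq 1$, let $\gamma(t) = 1$ elsewhere, and consider $w(t) = (\sin t,\, 2 \gamma(t) \cos t)$. The second component is not PE. Every late interval of length $4\pi$ contains a full period on which $\gamma$ is constant, and there $(\al\T w)^2$ has integral at least $\pi \al_1^2$. Thus $w$ is regular with $\Ws = \{ 0 \} \times \RR$. Yet $\frac{1}{t} \int_0^t w w\T d\tau \to \operatorname{diag}(1/2,\, 2)$, whose dominant eigenvector spans $\Ws$. We will therefore look for long silences.

\begin{definition}
    A unit vector $\al$ is {\em quiet} on an interval $\cI$ if $\int_{\cI} (\al\T w)^2 \,d\tau < 1$. It is {\em $n$-quiet} if it is quiet on some interval of length $n$.
    \rqed
\end{definition}

The constant $1$ could be any positive number and is unrelated to the excitation level. Let $\rho_n$ be the supremum of $\dist(\al, \Ws)$ over all $n$-quiet $\al$, with $\rho_n := 0$ if there are none.

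\begin{lemma} \label{lem:quiet}
    Suppose $w(t) \in \RR^q$ is bounded. Then:
    \begin{enumerate}[label=\alph*)]
        \item for all $t_0,\, T > 0$, each unit vector of $\Ws$ is quiet on some interval of length $T$ contained in $[t_0, \infty)$;
        \item if $\al_n \to \al$ and the averages of $(\al_n\T w)^2$ over intervals $\cI_n$ tend to zero, where $| \cI_n | \to \infty$, then $\al \in \Ws$;
        \item $\Ws$ is a cone and $\rho_n \to 0$.
        \dqed
    \end{enumerate}
\end{lemma}
\begin{IEEEproof}
    a) The PE inequality fails with window $t_0 + T$ and level $1/(t_0 + T)$. So the vector is quiet on some $[s, s + t_0 + T]$, and hence on $[s + t_0, s + t_0 + T]$.

    b) Since $w$ is bounded, the averages of $(\al\T w)^2$ over $\cI_n$ also tend to zero. If $\al\T w$ were PE with constants $\beta,\, T$, then its square would have average at least $\beta/2$ on every interval longer than $T$.

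    c) Invariance under scaling is clear, and closedness follows from a) and b). If $\rho_n \not\to 0$, then along a subsequence there are $n$-quiet vectors converging to a point outside $\Ws$, contrary to b).
\end{IEEEproof}

\subsection{An Estimator for Regular Regressors}

Fix $k \in \{ 1, \dots, q \}$. The estimator stores a stage number $n$, initially $1$, an orthonormal list, initially empty, and a $k$-dimensional subspace $\Nh_k$, initially arbitrary. It repeats the following steps.
\begin{enumerate}[label=\arabic*)]
    \item Integrate $\dot{G} = w w\T$ from $G = 0$ for $n$ units of time.
    \item Minimize $\al\T G \al$ over the unit vectors orthogonal to the list. If the minimum is less than $1$, append a minimizer to the list.
    \item If the list has $k$ vectors, set $\Nh_k$ to their span, empty the list, and increase $n$ by one.
\end{enumerate}
Step 2) is a symmetric eigenvalue problem, and the state consists of $O(q^2)$ numbers. We also set $\Nh_0 := \{ 0 \}$.

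\begin{theorem} \label{thm:est}
    Suppose $k \leq q - q\pe$, and either $w$ is regular or $k = 1$. Then $\ex(\Nh_k(t), \Ws) \to 0$. In particular, if $w$ is regular and $k = q - q\pe$, then $\Nh_k(t) \to \Ws$ and $\Nh_k(t)^{\perp} \to \cW$.
    \dqed
\end{theorem}
\begin{IEEEproof}
    The case $k = 0$ is trivial, so let $k \geq 1$. First we show that every stage ends. Otherwise, from some time on, $n$ is fixed and the list is fixed with fewer than $k$ vectors. Under either hypothesis $\Ws$ contains a unit vector $\al$ orthogonal to the list. By Lemma~\ref{lem:quiet}a), $\al$ is quiet on a later interval of length $2n$. That interval contains a complete integration window, after which step 2) appends a vector. This is a contradiction.

    The output at the end of stage $n$ is spanned by orthonormal $n$-quiet vectors $a_1, \dots, a_k$. Choose $b_i \in \Ws$ with $\| a_i - b_i \| \leq \rho_n$. Under either hypothesis every combination $\sum c_i b_i$ lies in $\Ws$, and if $\sum c_i^2 \leq 1$ then it is within $\sqrt{k} \rho_n$ of $\sum c_i a_i$. Hence the excess is at most $\sqrt{k} \rho_n$, which vanishes by Lemma~\ref{lem:quiet}c). For subspaces of equal dimension the excess is the gap, and the gap is unchanged by taking orthogonal complements.
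\end{IEEEproof}

All $q+1$ estimators can be run together. Consequently any side information that eventually reveals the degree also reveals the subspace. To give examples, recall from the PE decomposition \cite[Theorem~2]{REG} that a regular regressor has {\em PE constants} $\beta,\, T > 0$, meaning
\begin{align} \label{eq:constants}
    \frac{1}{T} \int_s^{s+T} (\al\T w)^2 \,d\tau \geq \beta \| \al \|^2
\end{align}
for all $\al \in \cW$ and $s \geq 0$.

\begin{proposition} \label{prop:side}
    On each of the following classes, a single deterministic estimator converges to $\cW$:
    \begin{enumerate}[label=\alph*)]
        \item regular regressors with given PE constants $\beta,\, T$;
        \item regular regressors with $\int_0^t \| \Pi_{\Ws} w \|^2 \,d\tau = O(g(t))$, for a given function $g \geq 1$ such that $g(t) = o(t)$.
        \dqed
    \end{enumerate}
\end{proposition}
\begin{IEEEproof}
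    It suffices to find a causal $\hat{q}(t)$ that is eventually equal to $q\pe$, and to output $\Nh_{q - \hat{q}(t)}(t)^{\perp}$.

    a) Call a subspace admissible at time $t$ if all its vectors satisfy \eqref{eq:constants} for $0 \leq s \leq t - T$. Let $\hat{q}(t)$ be the largest admissible dimension, so $\hat{q}(t) \geq q\pe$. The admissible subspaces of dimension $q\pe + 1$ form a compact set that decreases with $t$. Every subspace of that dimension meets $\Ws$ non-trivially, so none is admissible for all $t$. Hence this set is eventually empty.

    b) By \eqref{eq:constants} and the Courant--Fischer theorem, $\int_0^t w w\T d\tau$ has $q\pe$ eigenvalues that grow linearly, while the others are $O(g(t))$. Let $\hat{q}(t)$ count those above $\sqrt{t g(t)}$.
\end{IEEEproof}

As far as convergence is concerned, part a) removes Assumption~\ref{as:vanish} from the setting of \cite[Section~VI]{ALB} when the PE constants are known, and part b) with $g = 1$ contains the setting of \cite{CAO}. Those works also provide rates or robustness to persistent noise, which we do not claim.

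\section{Limits of Estimation}
\label{sec:limits}

\subsection{Test Regressors}

All of our lower bounds use one family of smooth signals. Fix a smooth $v(t) \in \RR^q$ with support in $(0,1)$ and $\int_0^1 v v\T d\tau = I$. To a sequence $A_0, A_1, \dots$ of symmetric matrices we associate the regressor
\begin{align} \label{eq:test}
    w(t) := A_n v(t - n) \,, \quad t \in [n, n+1) \,.
\end{align}
It satisfies $\int_n^{n+1} (\al\T w)^2 \,d\tau = \| A_n \al \|^2$.

\begin{definition}
    A {\em template} is a non-empty compact set $X$ of symmetric $q \times q$ matrices. The regressor \eqref{eq:test} has {\em type $X$} if $\dist(A_n, X) \to 0$ and each matrix in some dense subset of $X$ occurs in $(A_n)$ in arbitrarily long constant runs.
    \rqed
\end{definition}

\begin{lemma} \label{lem:type}
    Suppose $w$ has type $X$. Then $w$ and each of its derivatives are bounded, and $\Ws = \bigcup_{A \in X} \Ker(A)$. If $X = \{ B \}$, then $w$ is asymptotically periodic, satisfies Assumption~\ref{as:vanish}, and has $\cW = \Img(B)$.
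    \dqed
\end{lemma}
\begin{IEEEproof}
    The sequence $(A_n)$ is bounded, which gives the first claim. If $A \al \neq 0$ for all $A \in X$, then by compactness $\| A_n \al \|$ is eventually bounded away from zero, so $\al\T w$ is PE. If $A \al = 0$ for some $A \in X$, then there are matrices $B_m \to A$ such that $B_m$ occurs in a run of length $m$. The average of $(\al\T w)^2$ over that run is $\| B_m \al \|^2 \to 0$, so $\al \in \Ws$ by Lemma~\ref{lem:quiet}b). Finally, if $X = \{ B \}$ then $A_n \to B$, and so $\al\T w \to 0$ for all $\al \in \Ker(B)$.
\end{IEEEproof}

For a cone $\cK$ define the template
\begin{align*}
    X_{\cK} := \{\, I - a a\T ~:~ a \in \cK,\ \| a \| \leq 1 \,\} \,.
\end{align*}
By Lemma~\ref{lem:type}, regressors of this type have $\Ws = \cK$. In particular, every cone is a non-PE set. Let $X^{\delta}$ denote the open $\delta$-neighbourhood of $X$ among the symmetric matrices. Since $\| a a\T - b b\T \| \leq 2 \| a - b \|$ on the unit ball, we have
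\begin{align} \label{eq:nest}
    \ex(\cL, \cK) < \delta / 2 \implies X_{\cL} \subseteq X_{\cK}^{\delta} \,.
\end{align}

Now fix an estimator and a number $p \geq 0$. Given a template $X$ and a Borel set $U \subseteq Y$, we say $(X, U)$ is {\em $p$-recognized} if $\liminf_{t \to \infty} \mu_t^w(U) > p$ for every $w$ of type $X$. The next result says that recognizing $X$ forces the estimator, after a suitable history, to give the same answer on everything close to $X$. These commitments accumulate.

\begin{lemma} \label{lem:lock}
    Suppose $p$-recognized pairs $(X_1, U_1), \dots, (X_r, U_r)$ are selected one at a time. There are numbers $\delta_j > 0$, each depending only on the first $j$ pairs, with the following property. If $X_{j+1} \subseteq X_j^{\delta_j}$ for all $j < r$, then some probability measure $\mu$ on $Y$ satisfies $\mu(U_j) > p$ for all $j \leq r$.
    \dqed
\end{lemma}
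\begin{IEEEproof}
    A {\em word} is a finite sequence $\sigma = (A_0, \dots, A_{n-1})$ of symmetric matrices. It determines \eqref{eq:test} on $[0, n]$, and so it determines the measure $\mu_{\sigma} := \mu_n^w$. For a set $Z$ of matrices, let $[\sigma, Z]$ consist of $\sigma$ and all words obtained by appending matrices from $Z$ to it. Starting from the empty word $\sigma_0$, we construct $\sigma_j$ and $\delta_j$ so that the sets $[\sigma_j, X_j^{\delta_j}]$, $j \geq 1$, decrease with $j$ and
    \begin{align} \label{eq:lock}
        \mu_{\xi}(U_j) > p \quad \text{for all } \xi \in [\sigma_j, X_j^{\delta_j}] \,.
    \end{align}
    Then $\mu := \mu_{\sigma_r}$ proves the result.

    If $j = 1$, let $\eta := 1$. If $j > 1$, then the compact set $X_j$ lies in the open set $X_{j-1}^{\delta_{j-1}}$, so we can choose $\eta > 0$ with $X_j^{\eta} \subseteq X_{j-1}^{\delta_{j-1}}$. It suffices to find $\sigma_j \in [\sigma_{j-1}, X_j^{\eta}]$ and $\delta_j \in (0, \eta]$ satisfying \eqref{eq:lock}.

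    Suppose there are none. Let $B_1, B_2, \dots$ list a countable dense subset of $X_j$, with each element repeated infinitely often, and let $\xi_0 := \sigma_{j-1}$. Given $\xi_{m-1} \in [\sigma_{j-1}, X_j^{\eta}]$, append $m$ copies of $B_m$. The resulting word fails \eqref{eq:lock} with $\delta_j = \eta / m$. Hence it extends, by matrices from $X_j^{\eta/m}$, to a word $\xi_m$ with $\mu_{\xi_m}(U_j) \leq p$. The words $\xi_m$ are initial segments of one infinite sequence, whose regressor has type $X_j$ and satisfies $\liminf_{t \to \infty} \mu_t^w(U_j) \leq p$. This contradicts that $(X_j, U_j)$ is $p$-recognized.
\end{IEEEproof}

\subsection{Regular Regressors}

We first apply Lemma~\ref{lem:lock} to excitation that appears in new directions at ever smaller amplitudes.

\begin{lemma} \label{lem:flag}
    Suppose $\cV_1 \subseteq \dots \subseteq \cV_r$ are subspaces and $U_1, \dots, U_r \subseteq Y$ are disjoint Borel sets. Then for every estimator there exist $j$ and a smooth, asymptotically periodic $w$ satisfying Assumption~\ref{as:vanish} such that $\cW = \cV_j$ and $\liminf_{t \to \infty} \mu_t^w(U_j) \leq 1/r$.
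    \dqed
\end{lemma}
\begin{IEEEproof}
    Otherwise, by Lemma~\ref{lem:type}, $(\{ B \}, U_j)$ is $(1/r)$-recognized for every symmetric $B$ with image $\cV_j$. In Lemma~\ref{lem:lock} select the pairs $(\{ B_j \}, U_j)$, where
    \begin{align*}
        B_1 := \Pi_{\cV_1} \,, \quad B_{j+1} := B_j + \tfrac{1}{2} \delta_j \Pi_{\cV_{j+1}} \,.
    \end{align*}
    Each $B_j$ is positive semi-definite with image $\cV_j$, and $\| B_{j+1} - B_j \| < \delta_j$. We obtain a probability measure giving mass more than $1/r$ to each of $r$ disjoint sets, which is impossible.
\end{IEEEproof}

From now on, the non-empty set $D \subseteq \{ 0, \dots, q \}$ lists the degrees that the designer considers possible.

\begin{theorem} \label{thm:regular}
    On the regular regressors with $q\pe \in D$ there is a bank of size $|D|$ for $\cW$. No estimator of $\cW$ has confidence greater than $1/|D|$ at any accuracy $\eps \in (0,1)$, even on those members of the class that are smooth, asymptotically periodic, and satisfy Assumption~\ref{as:vanish}.
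    \dqed
\end{theorem}
\begin{IEEEproof}
    By Theorem~\ref{thm:est}, the estimators $\Nh_{q-m}^{\perp}$ with $m \in D$ form a bank. For the converse, take nested subspaces, one of each dimension in $D$. The $\eps$-ball about each of them contains only subspaces of the same dimension. These balls are therefore disjoint, and Lemma~\ref{lem:flag} applies.
\end{IEEEproof}

Thus, in the worst case, no use of the data improves on guessing the degree uniformly at random. In particular, no rule for tuning a threshold online can make a subspace estimator converge for all regressors satisfying Assumption~\ref{as:vanish}.

\subsection{Regressors That Need Not Be Regular}

For $0 \leq m \leq q - 1$, let $\nu_m(\eps)$ be the probability that a uniformly distributed $m$-dimensional subspace of $\RR^{q-1}$ has gap less than $\eps$ from a fixed one. Let $\nu_q(\eps) := 1$. These functions are positive and continuous on $(0,1)$. Indeed, the subspaces $\cV$ at gap exactly $\eps$ from $\cV_0$ are zeros of $\det((\Pi_{\cV} - \Pi_{\cV_0})^2 - \eps^2 I)$. This analytic function on the connected Grassmannian is non-zero at $\cV_0$, so its zeros have measure zero.

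\begin{theorem} \label{thm:bounded}
    Let $\eps \in (0,1)$. On the bounded regressors with $q\pe \in D$, the largest confidence at accuracy $\eps$ of an estimator of $\cW$ is
    \begin{align*}
        p^{\star} := \bigg( \sum_{m \in D} \frac{1}{\nu_m(\eps)} \bigg)^{-1} .
    \end{align*}
    In particular, $p^{\star} = \nu_m(\eps)$ if the degree is known to be $m$.
    \dqed
\end{theorem}
\begin{IEEEproof}
    First we attain $p^{\star}$. Choose $m \in D$ with probability $p^{\star} / \nu_m(\eps)$. If $m = q$, output $\RR^q$. Otherwise output a uniformly distributed $m$-dimensional subspace of $\Nh_1(t)^{\perp}$. If $q\pe = q$, the output is exact with probability $p^{\star}$. So let $q\pe = m < q$ and let $a(t)$ be a unit vector spanning $\Nh_1(t)$. By Theorem~\ref{thm:est} there are unit vectors $b(t) \in \Ws$ with $a(t) - b(t) \to 0$. Choose orthogonal matrices $R(t) \to I$ with $R(t) b(t) = a(t)$. Since $\cW$ is orthogonal to $b(t)$, we have $R(t) \cW \subseteq \Nh_1(t)^{\perp}$, and $\eta(t) := \gap(R(t) \cW, \cW) \to 0$. Hence for large $t$
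    \begin{align*}
        \mu_t^w(\cB_{\eps}(\cW)) \geq \frac{p^{\star}}{\nu_m(\eps)} \, \nu_m(\eps - \eta(t)) \,,
    \end{align*}
    and the right side tends to $p^{\star}$.

    Next suppose an estimator has confidence greater than $p \geq 0$ at accuracy $\eps$. We must show $p \leq p^{\star}$. Fix $\eta \in (0, 1 - \eps)$ and a unit vector $a$, and let $\cH := (\RR a)^{\perp}$. For each $m \in D \setminus \{ q \}$, partition the set of $m$-dimensional subspaces of $\cH$ into finitely many non-empty Borel cells of diameter less than $\eta$. Let $\cV_{m,i}$ be a point of the $i$-th cell and let $\lambda_{m,i}$ be the uniform probability of that cell.

    Given a subspace $\cV \subseteq \cH$, choose an orthonormal basis $(z_l)$ of $\cH \cap \cV^{\perp}$ and for $s > 0$ define the cone
    \begin{align*}
        \cK(\cV, s) := \RR a \cup \textstyle\bigcup_l \RR (a + s z_l) \,.
    \end{align*}
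    Its orthogonal complement is $\cV$, so $(X_{\cK(\cV, s)}, \cB_{\eps}(\cV))$ is $p$-recognized whenever $\dim(\cV) \in D$. Also, $\cK(\cV, s)$ contains $a$ and has excess at most $s$ over any cone containing $a$. By \eqref{eq:nest} we may therefore select these pairs in Lemma~\ref{lem:lock} for all the $\cV_{m,i}$ in turn, taking $s < \delta_j / 2$ in the $(j+1)$-th selection. If $q \in D$, we finish with the cone $\{ 0 \}$, which has zero excess over every cone, and the ball $\cB_{\eps}(\RR^q) = \{ \RR^q \}$. This yields one measure $\mu$ that gives mass more than $p$ to every selected ball.

    We claim that for each $m \in D \setminus \{ q \}$ and each subspace $\cS \subseteq \RR^q$,
    \begin{align} \label{eq:overlap}
        \sum_{i \,:\, \gap(\cV_{m,i}, \cS) < \eps} \lambda_{m,i} \leq \nu_m(\eps + \eta) \,.
    \end{align}
    The sum is empty unless $\dim(\cS) = m$. Let $\cV$ be any $\cV_{m,i}$ occurring in it, and let $\cS' := \Pi_{\cH} \cS$. Since $\Pi_{\cH}$ is non-expansive and fixes $\cV$ pointwise, we have $\ex(\cV, \cS') \leq \ex(\cV, \cS) < \eps$. So no unit vector of $\cV$ is orthogonal to $\cS'$, which forces $\dim(\cS') = m$ and thus $\gap(\cV, \cS') < \eps$. Every cell counted in \eqref{eq:overlap} then lies in the ball of radius $\eps + \eta$ about $\cS' \subseteq \cH$, proving the claim.

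    Let $\pi_m$ be the $\mu$-mass of the $m$-dimensional subspaces. Integrating \eqref{eq:overlap} over these subspaces gives
    \begin{align*}
        p < \sum_i \lambda_{m,i} \, \mu(\cB_{\eps}(\cV_{m,i})) \leq \nu_m(\eps + \eta) \pi_m \,.
    \end{align*}
    If $q \in D$, we also have $p < \pi_q$. Since $\sum_m \pi_m = 1$, it follows that $p \sum_{m \in D} 1 / \nu_m(\eps + \eta) < 1$. Letting $\eta \to 0$ gives $p \leq p^{\star}$.
\end{IEEEproof}

Without regularity, then, the entire record of the regressor is worth exactly one dimension in the worst case. For $q = 3$ and known degree $1$ the best confidence is $\frac{2}{\pi} \arcsin \eps$, against $1$ for regular regressors. For $m < q$, $\nu_m(\eps)$ has order $\eps^{m(q-1-m)}$ as $\eps \to 0$. So if $1 \leq m \leq q - 2$, no finite bank for $\cW$ exists on the bounded regressors of degree $m$. The proof only used smooth regressors whose non-PE sets are unions of at most $q$ lines.

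\section{Necessity of Regularity}
\label{sec:nec}

Regularity is one possible assumption on the shape of $\Ws$. We now consider all such assumptions at once. Given a non-empty family $\sF$ of cones, let $\sC(\sF)$ be the class of all bounded regressors with $\Ws \in \sF$.

\subsection{The Height of a Family of Cones}

Quiet directions eventually cover $\Ws$, so the danger is to settle on too small a cone. The following variant of the Cantor--Bendixson construction counts how often this can happen in succession. It is related to the levels of discontinuity surveyed in \cite[Section~1.3]{ZIEGLER}.

\begin{definition}
    Let $\sF_0 := \sF$, and let $\sF_{j+1}$ consist of those $\cK \in \sF_j$ that properly contain some cone in the closure of $\sF_j$. The {\em height} $h(\sF)$ is the least $j$ with $\sF_j = \emptyset$, or $\infty$ if there is none.
    \rqed
\end{definition}

For example, in the family of all subspaces each step removes the lowest remaining dimension, so the height is $q + 1$.

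\begin{theorem} \label{thm:height}
    Let $h := h(\sF)$. The largest confidence of an estimator of $\Ws$ on $\sC(\sF)$ is $1/h$, where $1/\infty := 0$. A finite bank exists if and only if $h < \infty$, and then its least size is $h$.
    \dqed
\end{theorem}
\begin{IEEEproof}
    First suppose $h < \infty$. For each $j < h$ we construct an estimator that converges whenever $\Ws \in \sF_j \setminus \sF_{j+1}$. These $h$ estimators form a bank. The estimator proceeds in stages $n = 1, 2, \dots$. At each integer time it looks for a cone in $\sF_j \setminus \sF_{j+1}$ each of whose unit vectors is quiet on some interval of length $n$ that has already been observed. If there is one, it selects such a cone $\cK_n$ by a fixed rule, makes it the output, and moves to stage $n + 1$.

    The vectors that are quiet on a given interval form an open subset of the unit sphere. By Lemma~\ref{lem:quiet} and compactness, finitely many intervals of length $n$ serve all unit vectors of $\Ws$. So $\Ws$ eventually qualifies, and every stage ends. Since $\ex(\cK_n, \Ws) \leq \rho_n \to 0$, every accumulation point of $(\cK_n)$ is contained in $\Ws$. It also lies in the closure of $\sF_j$, so it equals $\Ws$ because $\Ws \notin \sF_{j+1}$. By compactness $\cK_n \to \Ws$.

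    It remains to show that for each integer $1 \leq r \leq h$ no estimator has confidence greater than $1/r$. Suppose one does. Then $(X_{\cK}, U)$ is $(1/r)$-recognized for every $\cK \in \sF$ and every open $U$ containing $\cK$. We construct cones $\cK_j \in \sF_{r-j} \cap O_j$, where $O_j$ is an open set of cones that contains all subcones of its members. Start with $O_1 := Y$ and any $\cK_1 \in \sF_{r-1}$.

    For $j < r$ there is a cone $\cL_j \subsetneq \cK_j$ in the closure of $\sF_{r-j-1}$. Take a unit vector $a_j \in \cK_j \setminus \cL_j$, let $c_j := \frac{1}{2} \dist(a_j, \cL_j) > 0$, and define the open sets
    \begin{align*}
        U_j &:= \{\, \cK \in O_j ~:~ \dist(a_j, \cK) < c_j \,\} \\
        O_{j+1} &:= \{\, \cK \in O_j ~:~ \dist(a_j, \cK) > c_j \,\} \,.
    \end{align*}
    Then $\cK_j \in U_j$, $\cL_j \in O_{j+1}$, and $O_{j+1}$ contains all subcones of its members. Select $(X_{\cK_j}, U_j)$ in Lemma~\ref{lem:lock} to obtain $\delta_j$. Now choose $\cK_{j+1} \in \sF_{r-j-1} \cap O_{j+1}$ with $\gap(\cK_{j+1}, \cL_j) < \delta_j / 2$. Since $\cL_j \subseteq \cK_j$, we have $\ex(\cK_{j+1}, \cK_j) < \delta_j / 2$, so \eqref{eq:nest} permits the next selection. Finish with $U_r := O_r$. The sets $U_1, \dots, U_r$ are disjoint, yet Lemma~\ref{lem:lock} gives each of them mass more than $1/r$, a contradiction.
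\end{IEEEproof}

\subsection{Classes Closed Under Linear Maps}

Adaptive designs routinely rescale, combine, and discard regressor components, so a working class of regressors should be closed under linear maps. The regular regressors are such a class \cite[Lemma~2]{REG}. Among classes of the form $\sC(\sF)$ with this property, they are the largest on which the non-PE set can be learned with positive confidence.

\begin{theorem} \label{thm:nec}
    Suppose $L w \in \sC(\sF)$ for all $w \in \sC(\sF)$ and all $L \in \RR^{q \times q}$. Then these statements are equivalent:
    \begin{enumerate}[label=\alph*)]
        \item every regressor in $\sC(\sF)$ is regular;
        \item there is a bank of size $q+1$ for $\Ws$ on $\sC(\sF)$;
        \item some estimator of $\Ws$ has positive confidence on $\sC(\sF)$.
        \dqed
    \end{enumerate}
\end{theorem}
\begin{IEEEproof}
    Theorem~\ref{thm:est} shows that a) implies b), and b) clearly implies c). Suppose a) fails. By Theorem~\ref{thm:height} it suffices to show that $h(\sF) = \infty$.

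    There are $w \in \sC(\sF)$ and $a,\, b \in \Ws$ with $u := a + b \notin \Ws$. Necessarily $q \geq 2$. The set of $(x, y) \in \RR^2$ with $x a + y u \in \Ws$ is a cone that does not contain $(0,1)$. Hence there is a $c > 0$ such that $|y| \leq c |x|$ on it. For $s > 0$, the regressor $(a\T w,\, u\T w / s,\, 0, \dots, 0)$ is a linear image of $w$. So $\sF$ contains its non-PE set
    \begin{align*}
        \cK_s := \{\, \al \in \RR^q ~:~ \al_1 a + (\al_2 / s) u \in \Ws \,\} \,.
    \end{align*}
    This cone contains the hyperplane $\cH := \{\, \al : \al_2 = 0 \,\}$, and the inclusion is proper because $(-1, s, 0, \dots, 0) \in \cK_s$. Moreover $|\al_2| \leq c s |\al_1|$ on $\cK_s$, so $\cK_s \to \cH$ as $s \to 0$. Therefore, if $\sF_j$ contains all the $\cK_s$, then so does $\sF_{j+1}$. By induction no $\sF_j$ is empty.
\end{IEEEproof}

\begin{remark}
    Invertible maps alone do not force regularity. For $q \geq 3$, consider the cones that meet the unit sphere in a simple closed curve. This family is invariant under invertible maps and contains cones that are not subspaces. A limit of its members meets the sphere in a non-empty connected set. A proper subcone of a member omits an antipodal pair of points of the curve, and the antipodal map, having no fixed point, swaps the two remaining arcs. So such a subcone meets the sphere in an empty or disconnected set. The family thus has height one.
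    \tqed
\end{remark}

\section{Adaptive Load Balancing}
\label{sec:alb}

Let $J \colon \RR^q \to \RR$ be continuously differentiable, strictly convex, and radially unbounded. Given measurements of $w$ and $d = w\T \psi$, adaptive load balancing \cite{REG,ALB} asks for an estimate $\psih(t)$ converging to
\begin{align*}
    \psi_{\min} := \argmin_{x \in \psi + \cW^{\perp}} J(x) \,.
\end{align*}
The choice $J(x) = \| x - \psi_0 \|^2$ is the problem of retaining a prior $\psi_0$. We combine the gradient law with the estimator of Section~\ref{sec:est}:
\begin{align} \label{eq:law}
    \dot{\theta} = - w (w\T \theta - d) \,, \quad
    \psih(t) := \argmin_{x \in \theta(t) + \Nh_k(t)} J(x) \,.
\end{align}

\begin{theorem} \label{thm:alb}
    Suppose $w$ is regular and $k = q - q\pe$. Then \eqref{eq:law} achieves $\psih \to \psi_{\min}$. If $w$ also satisfies Assumption~\ref{as:vanish}, then $w\T \psih - d \to 0$.
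    \dqed
\end{theorem}
\begin{IEEEproof}
    We begin with the usual partial convergence argument, cf.\ \cite[Theorem~2.7.4]{SASTRY}. For $z := \theta - \psi$ we have $\frac{d}{dt} \| z \|^2 = -2 (w\T z)^2$, so $z$ is bounded and both $w\T z$ and $\dot{z}$ are square integrable. Suppose $z(t_i) \to \al$ with $t_i \to \infty$, and fix $T > 0$. By the Cauchy--Schwarz inequality, the maximum of $\| z - \al \|$ on $[t_i, t_i + T]$ tends to zero. Hence $\int_{t_i}^{t_i + T} (\al\T w)^2 \,d\tau \to 0$. As $T$ is arbitrary, $\al \in \Ws$. We conclude that $\Pi_{\cW} (\theta - \psi) \to 0$.

    Let $P(t)$ be the orthogonal projection on $\Nh_k(t)^{\perp}$, so that $P \to \Pi_{\cW}$ by Theorem~\ref{thm:est}. Since $J(\psih) \leq J(\theta)$, the estimate $\psih$ is bounded. Since $P (\psih - \theta) = 0$, its accumulation points lie in $\psi + \cW^{\perp}$. The point $\psi_{\min} + P (\theta - \psi_{\min})$ belongs to $\theta + \Nh_k$ and tends to $\psi_{\min}$, so these accumulation points have cost at most $J(\psi_{\min})$. By uniqueness of the minimizer, $\psih \to \psi_{\min}$. The last claim follows from $\psi_{\min} - \psi \in \Ws$.
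\end{IEEEproof}

Running \eqref{eq:law} once for each degree in $D$ gives a bank of size $|D|$. This is optimal, even though $\psi_{\min}$ may carry much less information than $\cW$.

\begin{theorem} \label{thm:albneg}
    Fix any $\psi$ other than the unconstrained minimizer $x^{\star}$ of $J$. On the regressors satisfying Assumption~\ref{as:vanish} with $q\pe \in D$, no estimator of $\psi_{\min}$ has confidence greater than $1/|D|$.
    \dqed
\end{theorem}
\begin{IEEEproof}
    We construct subspaces $\{ 0 \} = \cN_0 \subset \dots \subset \cN_q$ with $\dim(\cN_j) = j$ such that the minimizers $x_j$ of $J$ on $\psi + \cN_j$ are distinct. Suppose $j < q$ and $x^{\star} - \psi \notin \cN_j$, as is the case for $j = 0$. Then $\nabla J(x_j)$ is non-zero and orthogonal to $\cN_j$. Choose $u$ with $\nabla J(x_j)\T u \neq 0$ and, if $j \leq q - 2$, with $u \notin \cN_j + \RR (x^{\star} - \psi)$. This is possible since two proper subspaces do not cover $\RR^q$. For $\cN_{j+1} := \cN_j + \RR u$ we have $J(x_{j+1}) < J(x_j)$, and $x^{\star} - \psi \notin \cN_{j+1}$ if $j \leq q - 2$. This completes the construction.

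    Now apply Lemma~\ref{lem:flag} to the nested subspaces $\cN_{q-m}^{\perp}$, $m \in D$, and to disjoint balls about the points $x_{q-m}$.
\end{IEEEproof}

For fixed $\psi$, an adaptive law driven by $w$ and $d$, or by $w$ and its own error, is an estimator in our sense. So no single law solves the problem for all regressors satisfying Assumption~\ref{as:vanish}, even if only two degrees are possible. Some side information, such as the threshold in \cite{ALB} or the degree in Theorem~\ref{thm:alb}, cannot be avoided.

\section{Conclusion}

We have determined what causal observation of a bounded regressor can reveal about its excitation in the worst case. For a regular regressor, the PE subspace can be learned once its dimension is supplied, and that dimension can only be guessed. Without regularity, the optimal estimator finds one non-PE direction and guesses the remainder. Among classes defined by their non-PE sets and closed under linear maps, regularity is exactly the condition under which finitely many estimators learn the non-PE set. Our estimators are asymptotic and use ever longer windows. Their behaviour under persistent noise and in closed loop remains to be studied.

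\end{document}
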